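# A Short Proof of the Bai–Shafi Theorem on Output Synchronization under Input Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a theorem of Bai and Shafi [1] on identical, incrementally output-feedback passive systems whose inputs are perturbed by constants and sinusoids of known frequencies. It states that the outputs synchronize along bounded solutions, provided that each node carries an observable internal model and the coupling is undirected, connected and sufficiently strong. We give a shorter proof that constructs no steady state for the controller. It rests on one observation: a bounded internal model state forces the work done by the disturbances on the synchronization error to be bounded. The same estimate shows that only the plant states need to be assumed bounded.

## I. Introduction

Incremental passivity is a standard tool for proving synchronization of diffusively coupled nonlinear systems, notably biochemical oscillators [2], [3]. Disturbances that differ from node to node generally destroy synchronization, and the internal model principle [4] suggests how to restore it. Pavlov and Marconi [5] combined internal models with incremental passivity to solve output regulation problems. For networks, Bürger and De Persis [6] placed internal models on the edges of the graph, while Bai and Shafi [1] used one per node. Kim and De Persis [7] later treated adaptive controllers of both types.

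The proofs in [1], [6] and [7] all identify a trajectory of the unforced controller that would compensate the disturbances, and center the controller's storage function on it. For the node controller of [7] this is immediate, because that controller copies the output matrix of the disturbance model and acts directly on its own node. The controller of [1] does not know this matrix, may use a different output vector at each node, and acts through a Laplacian. Finding its compensating trajectory is the main step of the proof in [1], which is the only proof of that theorem known to us. The step uses a pseudoinverse of the Laplacian, two families of auxiliary systems, and a change of coordinates built from observability matrices.

In this paper, we prove the theorem of [1] without that construction. We leave the disturbance in the energy balance and bound its time integral by multiplying the internal model equation by an eigenvector.

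The underlying idea is the classical blocking property of internal models: an undamped oscillator that stays bounded cannot be driven at resonance. Astolfi, Praly and Marconi [8], [9] use it to show that periodic steady-state errors of nonlinear systems contain none of the modeled harmonics. Our contribution is to insert a finite-time form of this property into the dissipation inequality. The network storage function, the cancellation due to the symmetry of the Laplacian, and the final use of Barbalat's lemma are retained from [1].

Section II describes the network and shows the effect of a disturbance on a small example. Section III states and proves the theorem. Section IV returns to the example, and Section V concludes.

*Notation:* The Euclidean norm on $\mathbb R^k$ or $\mathbb C^k$ is $|\cdot|$, and $(\cdot)^T$ is the transpose, without conjugation. Dropping a node index denotes stacking, as in $y=[y_1,\dots,y_N]^T$. With $1_N$ the all-ones vector, $\Pi=I_N-\frac1N1_N1_N^T$ is the orthogonal projection onto the complement of $1_N$.

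## II. Synchronization in the absence of disturbances

The network consists of $N\ge2$ copies of a single-input single-output system,

$$
\mathcal H_i:\qquad \dot x_i=f(x_i)+g(x_i)u_i,\qquad y_i=h(x_i), \tag{1}
$$

with $f$, $g$ and $h$ continuous. The system is *incrementally output-feedback passive* (IOFP). That is, there are $\gamma\in\mathbb R$ and a $\mathcal C^1$ function $S\ge0$ with $S(0)=0$ such that any two of its trajectories, labeled $i$ and $j$, satisfy

$$
\frac{d}{dt}S(x_i-x_j)\le-\gamma(y_i-y_j)^2+(y_i-y_j)(u_i-u_j). \tag{2}
$$

Edge weights $p_{ij}=p_{ji}\ge0$ define a Laplacian $L_p$ by $(L_py)_i=\sum_jp_{ij}(y_i-y_j)$. We write $\mu_2$ for its second smallest eigenvalue. Any such Laplacian $L$ is symmetric and positive semidefinite, with $L1_N=0$. If $\mu$ is its second smallest eigenvalue, expansion in an orthonormal eigenbasis containing $1_N/\sqrt N$ gives

$$
\Pi L=L,\qquad v^TLv\ge\mu|\Pi v|^2\ \ (v\in\mathbb R^N),\qquad |Lv|\ge\mu|\Pi v|\ \ (v\in\mathbb C^N). \tag{3}
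$$

When $\gamma+\mu_2>0$, the feedback $u=-L_py$ synchronizes the outputs along bounded solutions [2]. We will not need this result, which fails once a disturbance is added.

*Example 1: Two first-order systems.* Let $\dot x_i=-x_i+u_i$ and $y_i=x_i$ for $i=1,2$, with $p_{12}=1$. Then (2) holds with $S(x)=x^2/2$ and $\gamma=1$, and $\mu_2=2$. If $u=\phi-L_py$ with $\phi=[1,0]^T$, the difference $d=y_1-y_2$ obeys $\dot d=-3d+1$ and tends to $1/3$. $\square$

## III. Main result

Suppose that node $i$ receives an unknown disturbance $\phi_i$ generated by

$$
\dot\xi_i=A\xi_i,\qquad \phi_i=C\xi_i,\qquad A=-A^T\in\mathbb R^{n\times n}. \tag{4}
$$

Let $L_I$ be the Laplacian of a second set of weights $n_{ij}=n_{ji}\ge0$. Under the controller of [1], the input of (1) is

$$
u=\phi-L_py-L_I\eta, \tag{5}
$$

where $\eta_i$ comes from the internal model

$$
G_i:\qquad \dot\zeta_i=A\zeta_i+B_i(L_Iy)_i,\qquad \eta_i=B_i^T\zeta_i. \tag{6}
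$$

The vectors $B_i\in\mathbb R^n$ may differ between nodes, and all initial conditions are arbitrary.

We require the edges with $n_{ij}>0$ to form a connected graph, so that the second smallest eigenvalue $\nu_2$ of $L_I$ is positive. This is the sense in which [1] uses connectivity, since its proof takes the null space of $L_I$ to be spanned by $1_N$. Example 1, which corresponds to $n_{12}=0$, shows that the requirement cannot be dropped.

**Theorem 1** (Bai and Shafi [1, Theorem 1]). *Let the systems (1) satisfy (2) and be driven by (4)–(6). Assume that the edges with $n_{ij}>0$ form a connected graph, that every pair $(A,B_i^T)$ is observable, and that $\gamma+\mu_2>0$. Then, along every solution $(x,\zeta)$ that is bounded on $[0,\infty)$,*

$$
\lim_{t\to\infty}\Big|y_i(t)-\frac1N1_N^Ty(t)\Big|=0,\qquad i=1,\dots,N. \tag{7}
$$

Besides elementary linear algebra and calculus, the proof uses only Barbalat's lemma [10, Lemma 8.2]: a uniformly continuous, integrable function on $[0,\infty)$ tends to zero.

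*Proof.* We start from the storage function

$$
U=\frac1{2N}\sum_{i,j}S(x_i-x_j)+\frac12|\zeta|^2\ \ge0 .
$$

Since $A$ is skew-symmetric, the last term has derivative $\eta^TL_Iy$. We sum (2) over $i$ and $j$, using $\frac1{2N}\sum_{i,j}(a_i-a_j)(b_i-b_j)=a^T\Pi b$, and then apply (5) and (3). The terms in $\eta$ cancel:

$$
\begin{aligned}
\dot U&\le-\gamma|\Pi y|^2+y^T\Pi u+\eta^TL_Iy\\
&\le-(\gamma+\mu_2)|\Pi y|^2+\phi^T\Pi y .
\end{aligned}\tag{8}
$$

We claim that the work $\int_0^t\phi^T\Pi y\,d\tau$ is bounded in $t$. A skew-symmetric matrix is diagonalizable with imaginary eigenvalues, so $\phi(t)=\sum_\lambda a_\lambda e^{\lambda t}$, where $\lambda$ ranges over the eigenvalues of $A$, $a_\lambda\in\mathbb C^N$ and $|e^{\lambda t}|=1$. Hence

$$
\int_0^t\phi^T\Pi y\,d\tau=\sum_\lambda a_\lambda^T\,\Pi J_\lambda(t),\qquad J_\lambda(t):=\int_0^te^{\lambda\tau}y(\tau)\,d\tau. \tag{9}
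$$

Let $Aw=\lambda w$ with $w\ne0$. Then $w^TA=-\lambda w^T$, so multiplying (6) by $e^{\lambda t}w^T$ and integrating gives

$$
(B_i^Tw)\,\big(L_IJ_\lambda(t)\big)_i=e^{\lambda t}w^T\zeta_i(t)-w^T\zeta_i(0). \tag{10}
$$

Here $B_i^Tw\neq0$, since otherwise $B_i^TA^kw=0$ for all $k$, contrary to observability. The right side of (10) is bounded, so $L_IJ_\lambda$ is bounded. By (3), $|\Pi J_\lambda|\le|L_IJ_\lambda|/\nu_2$, and the claim follows from (9).

Integrating (8) and using $U\ge0$ now yields $\int_0^\infty|\Pi y|^2dt<\infty$. Because $x$, $\zeta$ and $\phi$ are bounded, so is $\dot x$. Thus $|\Pi y|^2$, being a continuous function of the bounded Lipschitz curve $x(t)$, is uniformly continuous in $t$. Barbalat's lemma gives $\Pi y\to0$, which is (7). $\blacksquare$

Identity (10) replaces the whole construction of the compensating trajectory in [1]. Connectivity enters only through $\nu_2>0$. Observability enters only through $B_i^Tw\ne0$, the easy half of the Popov–Belevitch–Hautus test [11]. The further assumption in [1] that $(A,C)$ is observable is not used.

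The centered storage function of [1] also yields bounds on $\zeta$ and on $\int|\Pi y|^2$ without any boundedness hypothesis. The shorter argument recovers these, because the work is at most linear in $\zeta$ while the stored energy is quadratic.

**Corollary 1.** *Keep all assumptions of Theorem 1 except boundedness. Along every solution defined on $[0,\infty)$, $\zeta$ is bounded and $\Pi y$ is square integrable. In particular, (7) holds whenever $x$ is bounded.*

*Proof.* By (9), (10) and (3), the work up to time $t$ is at most $K(1+|\zeta(t)|)$ for some $K$ independent of $t$. Integrating (8) gives

$$
\frac12|\zeta(t)|^2+(\gamma+\mu_2)\int_0^t|\Pi y|^2d\tau\le U(0)+K\big(1+|\zeta(t)|\big).
$$

This bounds first $|\zeta(t)|$ and then the integral. If $x$ is bounded, Theorem 1 applies. $\blacksquare$

Unlike the proof in [1], ours never compares two trajectories of $G_i$, so it uses passivity of the controller but not incremental passivity. For instance, replace the output in (6) by $\eta_i=\rho_i(|\zeta_i|^2)B_i^T\zeta_i$, with $\rho_i\ge0$ continuous. The function $\frac12\sum_i\int_0^{|\zeta_i|^2}\rho_i(r)\,dr$ is nonnegative and has derivative $\eta^TL_Iy$. With it in place of $\frac12|\zeta|^2$, the proof of Theorem 1 is unchanged, and (7) holds along solutions on which both $x$ and $\zeta$ are bounded. We do not claim Corollary 1 for this variant.

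## IV. The example revisited

In Example 1 the disturbance supplies the power $\phi^T\Pi y=d/2$. Without an internal model its work grows like $t/6$, and (8) permits a persistent error.

We now add the controller (6) with $A=0$, $B_1=B_2=1$ and $n_{12}=1$. Then $\dot\zeta_1=d$, and (9)–(10) reduce to

$$
\int_0^t\phi^T\Pi y\,d\tau=\frac12\big(\zeta_1(t)-\zeta_1(0)\big).
$$

The integrator thus records the work of the disturbance, which must stay bounded if $\zeta_1$ does.

The conclusion can be checked directly. With $q=\zeta_1-\zeta_2$, the closed loop gives $\dot d=-3d-2q+1$ and $\dot q=2d$. The characteristic polynomial $s^2+3s+4$ is Hurwitz, so $d\to0$.

## V. Conclusions

We have reproved the theorem of Bai and Shafi that node-based internal models synchronize the outputs of identical IOFP systems along bounded solutions, under their connectivity, observability and coupling conditions. The proof consists of one energy inequality, one integrated eigenvector identity, and Barbalat's lemma. As in [1], boundedness of the plant states remains a hypothesis. Sufficient conditions for it, for related controllers, are given in [7].
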